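# Lateral String Stabilizability of Vehicle Platoons: Exact Conditions and Optimal Attenuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A platoon is laterally string stable if the $\mathcal L_2$ norm of the path-tracking error contracts by a factor $\gamma<1$ from each vehicle to the next. Li, Darbha and Zhou gave a frequency-domain test for this property and applied it to two proportional–derivative strategies. We solve the corresponding design problem over all causal finite-gain followers, including nonlinear and nonidentical ones. We use the linearized bicycle model, known exactly and free of disturbances, with a given linear lead controller. A follower either receives the planned path by vehicle-to-vehicle (V2V) communication or senses the path traveled by its predecessor, without preview. In both modes, and for both the lateral error and the full error vector, the optimal factor for $m$ vehicles is exactly $\rho^{1/(m-1)}$, where $\rho$ is the value of a linear two-vehicle problem. In the onboard mode, our proof of attainability for general leaders uses a discontinuous controller. Whether $\rho<1$ is decided by counting zeros, and stable rational controllers then suffice for string stability at every fixed platoon length. Onboard sensing alone can eliminate the followers' lateral errors when the leader's closed loop is biproper and minimum phase. Identical onboard followers cannot do this when $m\ge3$: whenever $\rho<1$, their best margin $1-\gamma$ is of exact order $1/m$.

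## 1. Introduction

String stability asks whether errors shrink as they pass along a line of vehicles. Its longitudinal theory includes general definitions (Swaroop and Hedrick, 1996), limitations of identical linear controllers (Seiler et al., 2004) and of nonlinear ones (Farnam and Sarlette, 2018), and the benefits of nonidentical controllers (Pates, 2024).

The lateral theory is less complete. Early analyses include Hassanain et al. (2020), Liu et al. (2020) and Somisetty and Darbha (2024). Li et al. (2026a; see also 2026b) compared vehicles at equal arc length, defined $\mathcal L_2$ lateral string stability, and characterized it by an $\mathcal H_\infty$ condition on a linear error propagation map. They examined a feedback–feedforward (FF) strategy with onboard sensing and a learn-from-predecessor (LFP) strategy with V2V communication. They concluded that only LFP succeeds, and only for the lateral error.

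Two later papers add perturbations. Li et al. (2026c) treat heterogeneous vehicles and obtain a contractive LFP law by feedback linearization and second-derivative learning. Kumar et al. (2026) show that following the predecessor's trail can be non-amplifying and still accumulate errors. Three questions remain:

- The lateral impossibility results concern particular control laws. Which of them hold for every controller?
- When attenuation is possible, how much can be achieved?
- Does the limitation of onboard sensing come from the missing communication, or from the controllers considered?

We answer these questions in the disturbance-free setting of Li et al. (2026a), with an exact model and a linear leader. Our contributions are:

1. The optimal attenuation factor over all causal finite-gain followers, for both modes, both outputs and every platoon length (Theorem 2).
2. A necessary and sufficient zero-counting condition for the existence of string-stabilizing followers (Theorem 3).
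3. The exact order $1/m$ of the margin available to identical onboard followers when the platoon is stabilizable (Theorem 5), and a bound for linear followers that is sharp over all leaders (Proposition 6).
4. A proof that, for the vehicle and lead gains published by Li et al. (2026a), all four combinations of mode and output can be string stabilized (Section 5). For the error vector, this relies on their omission of the curvature rate from the model.

The positive result for the lateral error under V2V is already contained in Li et al. (2026c). Several of our tools are classical. The reduction to a Nehari problem is standard (Francis, 1987). That time-varying or nonlinear control does not improve a single $\mathcal H_\infty$ objective goes back to Feintuch and Francis (1985) and Khargonekar and Poolla (1986). All-pass solutions are due to Adamyan et al. (1968); see also Glover (1984). Our zero count is a relative of the theorem of Poreda (1972), and signaling through control actions is an idea of Witsenhausen (1968). The new difficulty is that each vehicle's error is both an objective and the benchmark for the next vehicle. In the onboard mode, its path is also the next vehicle's only information.

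Section 2 formulates the problem. Section 3 determines the optimal factor. Section 4 derives the stabilizability conditions and treats identical followers. Section 5 gives an example, and Section 6 concludes.

## 2. Formulation of the lateral control problem

Signals are functions of the arc length $l\ge0$ of the desired path, primes denote $d/dl$, and initial states are zero. We write $\|x\|_l$ for the $\mathcal L_2$ norm on $[0,l]$, and $\|x\|$ for the norm on the whole domain. The symbol $|\cdot|$ is the Euclidean norm, and $C$ denotes a constant that may change from line to line.

The *axis* is $j\mathbb R\cup\{\infty\}$, and $\mathcal{RH}_\infty$ is the set of stable proper real rational functions. A *unit* is an element of $\mathcal{RH}_\infty$ whose inverse is also in $\mathcal{RH}_\infty$. We write $G^\sim(s)=G(-s)^{\mathsf T}$. The number of zeros of $G$ in the open right half-plane, with multiplicity, is $Z(G)$.

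### 2.1 Tracking error dynamics model

The platoon has $m\ge2$ vehicles with speed $v$, mass $m_v$, yaw inertia $I_z$, axle distances $a,b$ and cornering stiffnesses $C_f,C_r$, all positive. Let $\kappa\in\mathcal L_2$ be the curvature of the desired path. Vehicle $i$ has steering angle $u_i$, lateral error $e_i$ and heading error $\theta_i$. Put $\kappa_i=\kappa+e_i''$, the curvature of its traveled path to first order. The bicycle model (Rajamani, 2011) is

$$
\begin{aligned}
m_vv^2\kappa_i&=C_fu_i-(C_f+C_r)(e_i'-\theta_i)-(aC_f-bC_r)(\theta_i'+\kappa),\\
I_zv^2(\theta_i''+\eta\kappa')&=aC_fu_i-(aC_f-bC_r)(e_i'-\theta_i)-(a^2C_f+b^2C_r)(\theta_i'+\kappa).
\end{aligned}\tag{1}
$$

The choice $\eta=0$ is the model of Li et al. (2026a), and $\eta=1$ retains the curvature rate. We treat both.

The quantities $e_i'-\theta_i$ and $v(\theta_i'+\kappa)$ are the vehicle's own sideslip angle and yaw rate. By the first equation, the vehicle can therefore impose any $\kappa_i$ without knowing the desired path. We take $\kappa_i$ as the control variable. Subtracting the second equation from $a$ times the first gives

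$$
s^2e_i=\kappa_i-\kappa,\qquad q(s)e_i-p(s)\theta_i=c(s)\kappa,\tag{2}
$$

where

$$
p=\beta s^2+bs+1,\quad q=\alpha s^2+s,\quad c=b-\alpha+\eta\beta s,\quad
\alpha=\frac{am_vv^2}{(a+b)C_r},\quad \beta=\frac{I_zv^2}{(a+b)C_r}.
$$

Since $p$ is Hurwitz, the steering angle belongs to $\mathcal L_2$ whenever $\kappa$ and $\kappa_i$ do.

### 2.2 Lead vehicle and outputs

The leader uses a given linear controller, so that

$$
e_1=E\kappa,\qquad \kappa_1=T\kappa,\qquad T=1+s^2E.
$$

We assume $E,T\in\mathcal{RH}_\infty$ and $E\not\equiv0$. This covers every stabilizing FF leader that does not track all paths perfectly.

The output $y_i$ is either the lateral error $e_i$ or the error vector $[e_i\ \ \theta_i]^{\mathsf T}$. By (2),

$$
y_i=Y\kappa+W(\kappa_i-\kappa_1),\tag{3}
$$

where $Y=E$ and $W=1/s^2$ for the lateral error, and

$$
Y=\begin{bmatrix}E\\(qE-c)/p\end{bmatrix},\qquad W=\frac1{ps^2}\begin{bmatrix}p\\q\end{bmatrix}
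$$

for the error vector.

### 2.3 V2V and onboard sensing modes

A *controller* is a causal map $\Phi:\mathcal L_2\to\mathcal L_2$ with finite gain: $\|\Phi x\|_l\le\Lambda\|x\|_l$ for some $\Lambda$ and all $x,l$. It need not be linear, continuous or shift invariant. Its design may use the model, $E$, $m$ and the vehicle's index.

- In the **V2V mode**, $\kappa_i=\Phi_i(\kappa)$, and we set $J=1$. Every upstream signal is determined by $\kappa$, so further messages add nothing.
- In the **onboard mode**, $\kappa_i=\Phi_i(\kappa_{i-1})$, and we set $J=T$.

In both modes, $J\kappa$ is the information that enters the string of followers.

**Remark 1.** Recording $\kappa_{i-1}$ is equivalent to recording the predecessor's positions. By (2), the absolute heading $\psi_i$, with $\psi_i'=\theta_i'+\kappa$, satisfies

$$p\psi_i'=(1+\alpha s)\kappa_i+(1-\eta)\beta\kappa''.$$

For $\eta=1$, recorded headings thus carry no extra information. For $\eta=0$, they would reveal the desired path through the omitted term. Our onboard followers do not use this artifact of the model.

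## 3. Lateral string stabilizability

### 3.1 Definition and preliminaries

**Definition 1.** Following Li et al. (2026a), the platoon is *$\mathcal L_2$ lateral string stable with factor $\gamma<1$* if

$$
\|y_i\|\le\gamma\|y_{i-1}\|\qquad\text{for all }\kappa\in\mathcal L_2,\quad i=2,\dots,m.\tag{4}
$$

The *optimal factor* $\gamma_m$ is the infimum of the numbers $\gamma\ge 0$ for which some controllers satisfy (4). The platoon is *stabilizable* if $\gamma_m<1$.

Choosing $\kappa_i=\kappa_1$ shows that $\gamma_m\le1$. The optimal factor of one rational follower $\kappa_2=\kappa_1+QJ\kappa$ is

$$
\rho=\inf_{Q\in\mathcal{RH}_\infty}\ \operatorname*{ess\,sup}_{\omega}\frac{|Y+WJQ|}{|Y|}(j\omega)\ \in[0,1].\tag{5}
$$

To *concentrate $\kappa$ at $\omega_0>0$* means to take normalized multiples of $\mathbf 1_{[0,k]}(l)\cos\omega_0l$ and let $k\to\infty$. The spectral energy of these paths concentrates at $\pm\omega_0$.

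We will need the following condition:

$$
J\text{ has no zero on the axis, and }s^2Y\text{ is proper.}\tag{C}
$$

Its second part fails exactly for the error vector with $\eta=1$.

Assume (C), and take inner–outer factorizations $Y=Y_{\rm in}Y_{\rm out}$ and $J=J_{\rm in}J_{\rm out}$. The outer factors are scalar, and $J_{\rm out}$ is a unit. Let $r$ be the Hurwitz quadratic with $r^\sim r=p^\sim p+q^\sim q$. Write $W=W_{\rm in}W_{\rm out}$, where

$$
(W_{\rm in},W_{\rm out})=\Big(1,\frac1{s^2}\Big)\qquad\text{or}\qquad\Big(\frac1r\begin{bmatrix}p\\q\end{bmatrix},\frac r{ps^2}\Big)
$$

for the two outputs, respectively. Define

$$
N=\frac{Y_{\rm out}}{J_{\rm out}},\qquad R=\frac N{W_{\rm out}},\qquad A=(W_{\rm in}J_{\rm in})^\sim Y_{\rm in}.
$$

Then $N,R\in\mathcal{RH}_\infty$, and $N$ is outer and strictly proper. Completing the square gives, for scalar $X$ on the axis,

$$
\frac{|Y+WJRX|^2}{|Y|^2}=|Y_{\rm in}+W_{\rm in}J_{\rm in}X|^2=1-|A|^2+|A+X|^2.\tag{6}
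$$

Extend signals by zero to $l<0$, and let $P_+$ and $P_-$ be the restrictions to the two half-lines. We use two classical results.

- **Nehari (1957).** If $\varphi\in\mathcal L_\infty(j\mathbb R)$ satisfies $\|P_-\varphi x\|\le\|x\|$ for all $x\in\mathcal L_2[0,\infty)$, then $\|\varphi+X_0\|_\infty\le1$ for some $X_0\in\mathcal H_\infty$. If $\varphi$ is real, symmetrization makes $X_0$ real.
- **Carathéodory** (Garnett, 1981, Theorem I.2.1). Every function in the closed unit ball of $\mathcal H_\infty$ is a locally uniform limit of finite Blaschke products. For a real function, the Schur algorithm used in the proof produces real products.

### 3.2 An equalization lemma

The next lemma converts any attenuating follower into a rational one. The rational follower attenuates every frequency by almost the same prescribed amount. The lower bound in (8) is what allows the following vehicle to improve on it.

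**Lemma 1.** *Let $0\le g_0<1$. Suppose that for each path $\kappa$ there is $\delta\in\mathcal L_2$ with*

$$
\|\delta\|_l\le\Lambda\|J\kappa\|_l\ \text{ for all } l,\qquad\|Y\kappa+W\delta\|\le g_0\|Y\kappa\|,\tag{7}
$$

*where $\Lambda$ does not depend on $\kappa$. Then (C) holds. Moreover, for every $g>g_0$ and $\varepsilon>0$ there is $X\in\mathcal{RH}_\infty$ such that, on the axis,*

$$
(g-\varepsilon)|Y|\le|Y+WJRX|\le(g+\varepsilon)|Y|.\tag{8}
$$

*Proof. Step 1: condition (C).* Let $\Omega$ be a small symmetric neighborhood of $\pm\omega_0\ne0$, and let $\|\cdot\|_\Omega$ be the norm of the part of a signal in this band. By (7),

$$
g_0\|Y\kappa\|\ge\|Y\kappa\|_\Omega-\Lambda\|J\kappa\|\sup_\Omega|W|.
$$

Concentrating $\kappa$ at $\omega_0$ and shrinking $\Omega$ gives $(1-g_0)|Y|\le\Lambda|W||J|$ at $j\omega_0$. Since $|W|\le C/\omega^2$, we obtain $|s^2Y|\le C|J|$ on the axis. Hence $s^2Y$ is proper. Its first entry is $T-1$, so $J=T$ cannot vanish on the axis. This proves (C).

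*Step 2: a scalar inequality.* Put $w=NJ\kappa$ and $\nu=W_{\rm out}\delta$. Then $\|w\|=\|Y\kappa\|$, and $\nu\in\mathcal L_2[0,\infty)$ because $W\delta\in\mathcal L_2$. As in (6), with hats denoting Fourier transforms,

$$
|Y\hat\kappa+W\hat\delta|^2=(1-|A|^2)|\hat w|^2+|A\hat w+\hat\nu|^2 .
$$

Dropping the last term and concentrating $\kappa$ shows that $1-|A|^2\le g_0^2$ on the axis. So there is a unit $h$ with $|h|^2=g^2-1+|A|^2$, and (7) gives

$$
\|Aw+\nu\|_{\mathcal L_2(\mathbb R)}\le\|hw\|.\tag{9}
$$

*Step 3: a Hankel bound.* Fix $\xi\in\mathcal L_2[0,\infty)$, and let $\xi_\tau$ be its right shift by $\tau$. Choose the path $\kappa=J_{\rm out}^{-1}P_+J_{\rm in}^\sim\xi_\tau$. Then

$$
\|J\kappa-\xi_\tau\|=\|P_-J_{\rm in}^\sim\xi_\tau\|=O(e^{-\mu\tau})
$$

for some $\mu>0$, since $J_{\rm in}^\sim\xi$ decays exponentially as $l\to-\infty$. The signal $\xi_\tau$ vanishes on $[0,\tau]$, so (7) gives $\|\delta\|_\tau=O(e^{-\mu\tau})$. As $W_{\rm out}$ is a unit times a double integrator, $\|\nu\|_\tau\le C\tau^2\|\delta\|_\tau\to0$.

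Restrict the left side of (9) to $(-\infty,\tau)$ and let $\tau\to\infty$. This yields $\|P_-AN\xi\|\le\|hN\xi\|$. Because $hN$ is outer, the signals $x=hN\xi$ are dense in $\mathcal L_2[0,\infty)$. Hence

$$\|P_-(A/h)x\|\le\|x\|\quad\text{for all }x\in\mathcal L_2[0,\infty).$$

*Step 4: equalization.* By Nehari's theorem, $\|A/h+X_0\|_\infty\le1$ for some real $X_0\in\mathcal H_\infty$. Choose a real finite Blaschke product $\Theta$ with $\Theta A/h\in\mathcal{RH}_\infty$, and put $f=\Theta(A/h+X_0)$. Let real finite Blaschke products $f_k$ converge locally uniformly to $f$.

Let $\Gamma_k$ be the sum of the principal parts of $(f_k-f)/\Theta$ at the zeros of $\Theta$. Its poles are fixed and its coefficients tend to zero, so $\Gamma_k\to0$ uniformly on the axis. The rational function

$$
X_k=\frac{f_k}{\Theta}-\frac Ah-\Gamma_k=\frac{f_k-f}{\Theta}-\Gamma_k+X_0
$$

has no pole in the right half-plane or on the axis. Thus $X_k\in\mathcal{RH}_\infty$. Moreover, $|A/h+X_k|=|f_k/\Theta-\Gamma_k|\to1$ uniformly on the axis. With $X=hX_k$, the right side of (6) therefore tends uniformly to $1-|A|^2+|h|^2=g^2$. ∎

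### 3.3 The optimal attenuation factor

**Theorem 2.** *For either mode, either output, $\eta\in\{0,1\}$ and every $m\ge2$,*

$$
\gamma_m=\rho^{1/(m-1)}.
$$

*In the V2V mode, controllers in $\mathcal{RH}_\infty$ approach this value.*

*Proof.* Suppose (4) holds with $\gamma<1$. Then $\delta=\kappa_m-\kappa_1$ satisfies (7) with $g_0=\gamma^{m-1}$. Lemma 1 gives $\rho\le\gamma^{m-1}$. Hence $\gamma_m\ge\rho^{1/(m-1)}$, and the case $\rho=1$ is settled.

Now let $\rho<\gamma^{m-1}<1$. By (5), some $\delta=QJ\kappa$ satisfies (7) with $g_0<\gamma^{m-1}$. For $i=2,\dots,m$, apply Lemma 1 with $g=\gamma^{i-1}$ to obtain $X_i$. If the followers realize

$$
\kappa_i=\kappa_1+RX_iJ\kappa,\tag{10}
$$

then (3), (8) and Parseval's identity give

$$
\big|\,\|y_i\|-\gamma^{i-1}\|y_1\|\,\big|\le C\varepsilon\|y_1\|,\tag{11}
$$

with $C$ independent of $\kappa$ and $\varepsilon$. So (4) holds with a factor that tends to $\gamma$ as $\varepsilon\to0$.

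In the V2V mode, (10) is a controller in $\mathcal{RH}_\infty$. In the onboard mode, vehicle $i$ must recover $\kappa_1$ from $\kappa_{i-1}$, and the filter $1+RX_{i-1}$ need not be stably invertible. Appendix A perturbs (10) so that this recovery is causal with finite gain and (11) still holds. ∎

**Remark 2.** When $\rho<1$, Steps 2–4 show how to compute it. It is the infimum of those $g>\sup(1-|A|^2)^{1/2}$ for which the Hankel operator with symbol $A/h$ has norm at most one. This operator has rank at most $Z(J)+2$.

**Remark 3.** For $J=1$, Step 3 works with $\tau=0$ and does not use causality. The V2V value is therefore unchanged if the followers know the whole path at $l=0$, provided their maps remain bounded on $\mathcal L_2$.

## 4. Stabilizability analysis

This section turns $\rho<1$ into an algebraic test, summarized in Table 1, and then treats identical followers. For the error vector $Y=[Y_1\ \ Y_2]^{\mathsf T}$, define

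$$
\Pi=p^\sim Y_1+q^\sim Y_2 .
$$

**Table 1.** Necessary and sufficient conditions for stabilizability, for every $m\ge2$. The last column assumes $b\ne\alpha$.

| Mode | Lateral error | Error vector |
|---|---|---|
| V2V | always | $\eta=0$; $\Pi$ has no zero on the axis; $Z(\Pi)\ge2$ |
| Onboard | $T$ has no zero on the axis; $Z(E)\ge Z(T)$ | $\eta=0$; $T$ and $\Pi$ have no zero on the axis; $Z(\Pi)\ge Z(T)+2$ |

### 4.1 A zero-counting criterion

**Theorem 3.** *The platoon is stabilizable if and only if the condition in Table 1 holds. If $b=\alpha$, the condition for the error vector is $\eta=0$ together with the condition for the lateral error. A stabilizable platoon can be string stabilized by controllers in $\mathcal{RH}_\infty$. In the onboard mode, these can be taken identical.*

*Proof.* By Theorem 2, stabilizability is equivalent to $\rho<1$. Let $n(A)$ be $Z(A)$ minus the number of poles of $A$ in the open right half-plane. We claim that $\rho<1$ if and only if

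$$
\text{(C) holds,}\qquad A\text{ has no zero on the axis,}\qquad n(A)\ge0.\tag{12}
$$

If $\rho<1$, Lemma 1 gives (C) and an $X\in\mathcal{RH}_\infty$ for which (6) is uniformly below one. Thus $|A+X|<|A|$ on the axis, and $A$ does not vanish there. The function $X/A$ maps the axis into the disk $|z+1|<1$, so its winding number is zero. By the argument principle, $n(A)=Z(X)\ge0$.

Conversely, assume (12) and put $\Theta=((s-1)/(s+1))^{n(A)}$. The function $A/\Theta$ has equally many zeros and poles in each open half-plane, and none on the axis. Therefore $A=\Theta A_+A_-^\sim$ with units $A_\pm$. For $X=-\varepsilon\Theta A_+/A_-$, we have on the axis

$$A+X=A\big(1-\varepsilon/|A_-|^2\big).$$

For small $\varepsilon$, (6) is then uniformly below one. This proves the claim.

It remains to evaluate (12). For the lateral error, $A=E_{\rm in}/J_{\rm in}$, where $E_{\rm in}$ is the inner factor of $E$. This function has modulus one on the axis, and $n(A)=Z(E)-Z(J)$.

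For the error vector, (C) requires $\eta=0$, so $c$ is constant. If $c=0$, then $Y=W_{\rm in}rE/p$, and again $A=E_{\rm in}/J_{\rm in}$. If $c\ne0$, then on the axis

$$|c|=|qY_1-pY_2|\le|r||Y|.$$

Since $s^2Y$ is proper, $rY_{\rm out}$ is a unit. Now

$$
A=\Pi\cdot\frac r{r^\sim}\cdot\frac1{J_{\rm in}\,rY_{\rm out}}.
$$

So $A$ and $\Pi$ have the same zeros on the axis, and $n(A)=Z(\Pi)-2-Z(J)$.

Rational controllers are supplied by Theorem 2 in the V2V mode. In the onboard mode they are supplied by Theorem 5(a) below, whose proof uses only $\rho<1$. ∎

By Theorem 2, a single factor $\gamma<1$ can serve every platoon length exactly when $\rho=0$. The next result identifies this case.

**Proposition 4.** *We have $\rho=0$ if and only if $J$ is a unit and either the output is the lateral error or $c\equiv0$. In that case, $\gamma=0$ is attained by $\kappa_i=\kappa$ for all $i\ge2$.*

*Proof.* For the error vector, $[q\ \ {-p}]W=0$. Hence $|c|\le|r||Y+WJQ|$ for every $Q$, and

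$$
\rho\ge\operatorname*{ess\,sup}_\omega\frac{|c|}{|r||Y|}.\tag{13}
$$

This is positive unless $c\equiv0$.

In the remaining cases, $y_i=W(\kappa_i-\kappa)$, and the ratio in (5) is $|E+JQ/s^2|/|E|$. If $J$ vanishes on the axis, then $\rho=1$ by Lemma 1. Suppose $J=T$ vanishes at $\zeta$ with $\operatorname{Re}\zeta>0$. Then $E(\zeta)=-\zeta^{-2}\ne0$. The maximum principle, applied to $(E+TQ/s^2)/E_{\rm out}$, gives $\rho\ge|E_{\rm in}(\zeta)|>0$.

If $J$ is a unit, take $\Phi_i=1$ in the V2V mode. In the onboard mode, take $\Phi_2=T^{-1}$ and $\Phi_i=1$ for $i\ge3$. ∎

### 4.2 Identical followers under onboard sensing

The onboard design in Proposition 4 gives the first follower a special role. Let $\gamma_m^{\rm id}$ be the optimal onboard factor under the restriction $\Phi_2=\dots=\Phi_m$. The common controller may depend on $m$.

**Theorem 5.** *Consider the onboard mode with either output, and suppose $\rho<1$. There are constants $c_1,c_2>0$, independent of $m$, such that:*

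*(a) Identical controllers in $\mathcal{RH}_\infty$ achieve $\gamma\le1-c_1/m$.*

*(b) We have $\gamma_m^{\rm id}\ge1-c_2/m$. If $\rho=0$ and $m\ge3$, then*

$$
\gamma_m^{\rm id}\ge(\sqrt2-1)^{1/\lfloor(m-1)/2\rfloor},\tag{14}
$$

*even if the common map is allowed to be noncausal and of infinite gain.*

*Proof.* (a) Choose $g<1$ and $Q\in\mathcal{RH}_\infty$ such that $U=WTQ$ satisfies $|Y+U|\le g|Y|$ on the axis. Then

$$|U|\le2|Y|,\qquad \operatorname{Re}Y^*U\le-(1-g)|Y|^2.$$

Put $K=\max(1,\|Q\|_\infty)$, $\varepsilon=(1-g)/(56K)$ and $\lambda=\varepsilon/m$. Let every follower use $F=1+\lambda Q$. The transfer functions $G_i$ from $\kappa$ to $y_i$ satisfy

$$G_1=Y,\qquad G_{i+1}=G_i+\lambda U_i,\qquad U_i=UF^{i-1}.$$

For $k\le m$, we have $|F^k-1|\le e^{\varepsilon K}-1\le2\varepsilon K\le1$. Consequently

$$
|U_i|\le4|Y|,\qquad|U_i-U|\le4\varepsilon K|Y|,\qquad|G_i-Y|\le4\varepsilon|Y|.
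$$

Expanding the square,

$$
|G_{i+1}|^2-|G_i|^2\le2\lambda\big(-(1-g)+4\varepsilon K+16\varepsilon+8\lambda\big)|Y|^2\le-\lambda(1-g)|Y|^2.
$$

In particular $|G_i|\le|Y|$, so $|G_{i+1}|^2\le(1-\lambda(1-g))|G_i|^2$. This proves (a) with $c_1=(1-g)^2/(112K)$.

(b) If $\rho>0$, Theorem 2 gives $1-\gamma_m^{\rm id}\le\log(1/\rho)/(m-1)$. It remains to prove (14).

By Proposition 4, $T$ is a unit and $y_i=W(\kappa_i-\kappa)$. Let the common map $\Phi$ satisfy (4) with $\gamma<1$. Put $k=\lfloor(m-1)/2\rfloor$ and $G=W(1-T^{-1})=Y/T$.

The key observation is that every $x\in\mathcal L_2$ is the leader's curvature for some desired path, namely $T^{-1}x$. Applying (4) $k$ times to this path gives $\|W(\Phi^kx-T^{-1}x)\|\le\gamma^k\|Gx\|$. Hence

$$
\|W(\Phi^kx-x)\|\ge(1-\gamma^k)\|Gx\|\qquad\text{for all }x\in\mathcal L_2 .
$$

Now fix a path $\kappa$ and take $x=\kappa_{k+1}$. Since $2k+1\le m$,

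$$
(\gamma^{2k}+\gamma^k)\|y_1\|\ge\|y_{2k+1}-y_{k+1}\|\ge(1-\gamma^k)\|G\kappa_{k+1}\|.\tag{15}
$$

Moreover, $G\kappa_{k+1}=y_1+(1-T^{-1})(y_{k+1}-y_1)$. For a band $\Omega=(-\omega_1,\omega_1)$, it follows that

$$
\|G\kappa_{k+1}\|\ge\|y_1\|_\Omega-2\|y_1\|\sup_\Omega|1-T^{-1}|.
$$

Concentrate $\kappa$ at a point of $\Omega$ where $Y\ne0$, and then let $\omega_1\to0$. Since $T(0)=1$, (15) becomes $\gamma^{2k}+2\gamma^k\ge1$. This is (14). ∎

For linear followers, the bound can be made exact in the limit of an accurate leader.

**Proposition 6.** *Consider the lateral error with $m\ge3$. Identical onboard controllers in $\mathcal{RH}_\infty$ can satisfy (4) only if*

$$
\gamma\ge\bar\gamma_m:=\frac{\sqrt{(m-2)^2+1}-1}{m-2}.
$$

*For fixed $m$, their optimal factor tends to $\bar\gamma_m$ as $\|T-1\|_\infty\to0$. In particular, since $\bar\gamma_3=\sqrt2-1$, (14) is sharp for $m=3$.*

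*Proof.* Let the common controller $F$ achieve $\gamma<1$. Put $S_i=F^{i-1}T-1$, so that $s^2e_i=S_i\kappa$. By concentration, $|S_{i+1}|\le\gamma|S_i|$ on the axis. Since $S_1(0)=0$, we have $F(0)=1$. The limit $\lambda=\lim_{s\to0}(1-S_2/S_1)$ is real, and $\lambda\ge1-\gamma>0$.

From $S_{i+1}-S_i=F^{i-1}(S_2-S_1)$, we obtain $S_i/S_1\to1-(i-1)\lambda$ as $s\to0$. For $t=1-(m-2)\lambda$, the last vehicle therefore requires $|t-\lambda|\le\gamma|t|$. This forces $t>0$ and $\lambda\le(1+\gamma)t$. Using $\lambda\ge1-\gamma$ gives $(m-2)(1-\gamma^2)\le2\gamma$, that is, $\gamma\ge\bar\gamma_m$.

For the converse, let $\|T-1\|_\infty<1$. Take $\lambda=1-\bar\gamma_m$ and $F=1-\lambda(1-T^{-1})$. Then

$$S_i/S_1=1-\lambda\sum_{k=0}^{i-2}F^k,$$

which tends uniformly to $1-(i-1)\lambda$ as $\|T-1\|_\infty\to0$. These limits are positive for $i\le m-1$. Their consecutive ratios lie in $(0,\bar\gamma_m]$, except for the last, which equals $-\bar\gamma_m$. ∎

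### 4.3 Relation to the $\mathcal H_\infty$ test

Theorems 1 and 3 of Li et al. (2026a) treat the predecessor's error as a free input to a map $y_i=Hy_{i-1}$. On that reading, a map $H=I+(\text{rank one})$ cannot contract the error vector.

In Definition 1, however, the only input is the scalar $\kappa$, and the attainable error vectors obey (2). For $\eta=0$ and $c\ne0$, the first follower in (10) satisfies

$$
y_2=\Big(I+\tfrac1c\,W_{\rm in}J_{\rm in}Y_{\rm out}X_2\,[q\ \ {-p}]\Big)y_1 .
$$

This map is stable and proper, and it has the rank-one form just described. Its $\mathcal H_\infty$ norm is at least one. Yet, when $\rho<1$, it can be chosen to contract every error that a path generates. The $\mathcal H_\infty$ test is thus sufficient, but not necessary, for (4).

Conversely, the proportional–derivative LFP law of Li et al. (2026a) has $H-1$ strictly proper for the lateral error. Concentrating $\kappa$ at high frequencies shows that it admits no factor $\gamma<1$. Their design gives the weaker property $\|y_i\|<\|y_{i-1}\|$, which is the definition used in Li et al. (2026b).

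## 5. Numerical example

We take $\eta=0$ and the Lincoln MKZ data of Li et al. (2026a), in SI units:

$$m_v=1896,\quad I_z=3803,\quad C_f=400000,\quad C_r=381900,\quad a=1.2682,\quad b=1.5818,\quad v=10.$$

Their leader uses $u_1=-0.06e_1-0.96\theta_1-0.8\theta_1'+1.59\kappa$. With coefficients rounded to four decimals, $\alpha=0.2209$, $\beta=0.3494$ and $c=1.3609$. Solving (1) gives

$$
\begin{aligned}
D&=0.1656s^4+1.5560s^3+3.9252s^2+1.0549s+0.06,\\
DE&=0.4745s^2+2.9075s+0.0043,\\
DT&=0.6401s^4+4.4635s^3+3.9295s^2+1.0549s+0.06,\\
D\Pi&=0.0896s^4+0.3227s^3-2.8389s^2+2.9823s+0.0043,
\end{aligned}
$$

where $D$ is the closed-loop characteristic polynomial.

By the Routh test, $D$ and $DT$ are Hurwitz, so $T$ is a unit. The signs of $D\Pi$ at $s=-10,-1,0,2,4$ are $+,-,+,-,+$. Hence $\Pi$ has two negative and two positive zeros, and none on the axis. All four conditions in Table 1 hold.

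For the lateral error, onboard sensing attains $\gamma=0$. With twelve vehicles and identical onboard followers, no controller achieves a factor below $0.838$, and no controller in $\mathcal{RH}_\infty$ achieves one below $0.904$.

For the error vector, the attainable attenuation is slight. Evaluating (13) as $\omega\to0$ gives $0.998<\rho<1$. The reason is that the feedforward gain $1.59$ is a rounding of the value that makes $E(0)=0$. At that exact value, $\Pi(0)=E(0)=0$, and Theorem 3 rules out every controller.

## 6. Conclusion

For the exact, disturbance-free bicycle model with a linear leader, the optimal attenuation factor is $\rho^{1/(m-1)}$, and a zero count decides whether it is below one. Communication is not needed for lateral attenuation when the leader's closed loop is a unit. For such a leader, a factor independent of the platoon length is available to onboard followers exactly when they are allowed to differ.

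These results do not address model uncertainty, actuator dynamics or sensor noise, and they are compatible with the accumulation of disturbances found by Kumar et al. (2026) and Li et al. (2026c). The controller of Appendix A is discontinuous and relies on noise-free data; its purpose is to establish the exact value. We have not determined whether linear onboard controllers approach that value when $m\ge3$ and $0<\rho<1$.

## Appendix A. Completion of the proof of Theorem 2

Consider the onboard mode, with $\varepsilon<1$. Put

$$F_i=1+RX_i,\qquad z_i=F_i\kappa_1,\qquad w=N\kappa_1.$$

Then $z_i$ is the curvature prescribed by (10), and $\|w\|=\|y_1\|$.

By (6) and (8), $|X_i|\le3$ on the axis. If $F_i(\infty)=0$, we replace $X_i$ by $(1-\varepsilon)X_i$, which preserves (11). We may therefore assume $F_i(\infty)\ne0$. At any finite zero of $N$ in the closed right half-plane, $R=0$ and $F_i=1$. So $F_i$ and $N$ are coprime in $\mathcal{RH}_\infty$.

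Let $\chi$ be the indicator of the *slots* $[3k,3k+1)$, $k\ge0$, and set $\operatorname{sgn}0=1$. Define

$$
\sigma_i=\chi\operatorname{sgn}(z_i)|w|,\qquad
\kappa_i(l)=z_i(l)+\varepsilon\big(\sigma_i(l)-2\sigma_i(l-1)+\sigma_i(l-2)\big).\tag{16}
$$

The map $\Psi_i:\kappa_1\mapsto\kappa_i$ is causal and has finite gain. Since $W(1-e^{-s})^2\in\mathcal H_\infty$, the added term changes $y_i$ by at most $C\varepsilon\|y_1\|$ in norm. Thus (11) persists. On the slots, the delayed terms vanish, and

$$
\kappa_i=\operatorname{sgn}(z_i)\big(|z_i|+\varepsilon|w|\big).\tag{17}
$$

In the rest of the proof, constants may depend on $\varepsilon$.

*The inverse is causal.* Suppose $\kappa_1$ and $\bar\kappa_1$ produce the same $\kappa_i$ on $[0,l]$. By (17), $z_i$ and $\bar z_i$ have the same sign on the slots. So $|\sigma_i-\bar\sigma_i|\le|w-\bar w|$ on $[0,l]$.

The function $N/F_i$ is strictly proper, so its causal impulse response is bounded on $[0,l]$. Since $w-\bar w=(N/F_i)(z_i-\bar z_i)$, (16) gives, for $t\le l$,

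$$
|w-\bar w|(t)\le C_l\int_0^t|z_i-\bar z_i|\le4\varepsilon C_l\int_0^t|w-\bar w|.
$$

Gronwall's inequality yields $w=\bar w$, and hence $z_i=\bar z_i$. As $F_i$ is biproper, $\kappa_1=\bar\kappa_1$ on $[0,l]$.

*The inverse has finite gain.* By (17), $\varepsilon|\sigma_i|\le|\kappa_i|$ pointwise. Therefore

$$
\|\chi w\|_l\le\varepsilon^{-1}\|\kappa_i\|_l,\qquad\|z_i\|_l\le5\|\kappa_i\|_l .
$$

Take a minimal realization of $N/F_i$, with input $z_i$, output $w$ and state $x$. Observability on a slot gives

$$
|x(3k)|^2\le C\int_{3k}^{3k+1}(w^2+z_i^2).
$$

For $3k+1\le t\le3k+3$, variation of constants gives

$$
\int_{3k+1}^{t}w^2\le C\Big(|x(3k)|^2+\int_{3k}^{t}z_i^2\Big).
$$

Summing over $k$, we obtain $\|w\|_l\le C(\|\chi w\|_l+\|z_i\|_l)$, with $C$ independent of $l$.

By coprimeness, $V_1F_i+V_2N=1$ for some $V_1,V_2\in\mathcal{RH}_\infty$. Hence $\kappa_1=V_1z_i+V_2w$, and $\|\kappa_1\|_l\le C\|\kappa_i\|_l$ for all $l$.

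*The controllers.* Let $\Psi_1$ be the identity, and set $\Phi_i=\Psi_i\Psi_{i-1}^{-1}$ on the range of $\Psi_{i-1}$. By the two properties just proved, this map is causal and has finite gain.

To extend it to any $x\in\mathcal L_2$, let $l_*$ be the supremum of those $l$ for which $x$ agrees on $[0,l]$ with an element of that range. Use the output so determined on $[0,l_*)$, and zero afterwards. The extension is causal and has the same gain. These onboard controllers realize (16), which completes the proof. ∎
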